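\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}

\newcommand{\gptwo}{\mathsf{GP}^2}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\Ninf}{\mathbb{N}_{\infty}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fNinf}{\mathfrak{N}_{\infty}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title[A short proof for $\gptwo$]{A short proof of EXP-completeness for the
two-variable guarded fragment with local Presburger quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The logic $\gptwo$ adds linear constraints and congruences on numbers of
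neighbours to the two-variable guarded fragment, with equality and without
constants. Its satisfiability problem, with infinite models allowed, is known
to be $\EXP$-complete. We give a short proof of the upper bound, for binary
coefficients and counts in $\bbN\cup\{\infty\}$, that relies on no outside
result. It eliminates types of a single kind, and it avoids the small-solution
theorems of integer programming by reading the unknown counts one binary digit
at a time. The lower bound is inherited from the guarded fragment.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This paper is about $\gptwo$, the two-variable guarded fragment with
\emph{local Presburger quantifiers}. In this logic one can say, for example,
that an element has an odd number of red successors, and more of them than blue
predecessors. Bednarczyk, Or{\l}owska, Pacanowska and Tan~\cite{BOPT21}
introduced the logic and proved it decidable. Its complexity was settled by Lu
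and Tan~\cite{LT24} and, independently, by Bednarczyk and Fiuk~\cite{BF22}.
We give a simpler proof of the theorem, in the generality of~\cite{LT24}.

\begin{thm}
\label{thm:main}
Consider $\gptwo$ over unary and binary predicates, with equality and without
constants, where coefficients are written in binary and counts lie in
$\bbN\cup\{\infty\}$. Its satisfiability problem, with infinite models
allowed, is $\EXP$-complete. Formulas of length $n$ are decided in
deterministic time $2^{O(n^2)}$.
\end{thm}

As in~\cite{LT24}, the lower bound is Gr\"adel's result that satisfiability is
$\EXP$-hard for the plain two-variable guarded
fragment~\cite[Corollary~4.6]{Gra99}, which $\gptwo$ contains. No other result
is assumed.

The difficulty in the upper bound is that the neighbourhood of an element is
described by exponentially many unknown counts, on which no bound is given.
Both earlier proofs turn to integer programming. A theorem of Eisenbrand and
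Shmonin~\cite{ES06} makes most of the counts zero, and a theorem of
Papadimitriou~\cite{Pap81} makes the others small. We need no such bounds.
Read the binary digits of all the counts in parallel, most significant first.
The difference $w$ between the two sides of a constraint then changes by steps
$w\mapsto 2w+c$, where $|c|\leq C$ for an exponential $C$. Once $|w|$ exceeds
$C$, it stays above $C$ and $w$ keeps its sign. So only exponentially many
situations can be told apart, and we search through them. To allow infinite
counts, we add $\infty$ as a third digit.

The logical part also becomes shorter. Our types describe pairs of elements
that may be equal or unrelated. One linear system per type then deals with
neighbours, loops, isolated elements and nested sentences alike.

\para{Other related work.}
The guarded fragment is due to Andr\'eka, N\'emeti and van
Benthem~\cite{ANB98}. For its two-variable version with counting quantifiers,
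the $\EXP$ bound was proved by Kazakov~\cite{Kaz04} and by
Pratt-Hartmann~\cite{PH07}. Type elimination goes back to Pratt~\cite{Pra79}.
Kupke, Pattinson and Schr\"oder~\cite{KPS22} applied it to Presburger modal
logic, which has no inverse relations. The plan of Section~\ref{sec:main}
(attach a linear system to each type, eliminate, and build a tree) is that of
Lu and Tan~\cite{LT24}.

Reading solutions of linear constraints with a finite automaton is an idea of
B\"uchi~\cite{Buc60}, developed by Boudet and Comon~\cite{BC96}, Wolper and
Boigelot~\cite{WB00} and Klaedtke~\cite{Kla04}. Our merging of large
differences comes from this line of work. Digit-by-digit dynamic programs for
integer programs with few constraints were given by Rohwedder and
W\k{e}grzycki~\cite{RW25} and by Dadush et al.~\cite{DDH26}. The latter use
the same set of digit sums as we do, together with a bound on the size of
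solutions. Our contribution is the resulting proof of Theorem~\ref{thm:main},
and we claim none of these techniques as new.

\para{Organisation.}
Section~\ref{sec:presburger} contains all the arithmetic.
Section~\ref{sec:gptwo} defines the logic, Section~\ref{sec:main} proves the
upper bound, and Section~\ref{sec:conclusion} concludes.

\section{Presburger arithmetic}
\label{sec:presburger}

\para{The structure $\fNinf$.}
Let $\bbN=\{0,1,2,\ldots\}$ and $\Ninf=\bbN\cup\{\infty\}$. The structure
$\fNinf$ extends the usual arithmetic $\fN$ on $\bbN$ to $\Ninf$, with $\infty$
as the largest element. A sum or product involving $\infty$ equals $\infty$,
except that $0\cdot\infty=0$. For $d\geq 1$, we write $m\equiv_d m'$ if $m$ and
$m'$ are finite and congruent modulo $d$, and $m\not\equiv_d m'$
otherwise.\footnote{One may equally let $\infty\equiv_d\infty$ hold. We use only
that a comparison with an infinite side depends on nothing but which sides are
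infinite.}

\para{Linear constraints.}
A \emph{linear constraint} has the form $f\circledast\delta+g$. Here $f$ and
$g$ are linear combinations of variables with coefficients in $\bbN$,
$\delta\in\bbN$, and $\circledast$ is one of
$=,\neq,\leq,\geq,<,>,\equiv_d,\not\equiv_d$. We count $\delta$ and $d$ among
the coefficients. The negation of a linear constraint is again one. A
\emph{system} is a finite set of linear constraints. It is \emph{solvable} if
some assignment of values in $\Ninf$ satisfies all of them.

\begin{lem}
\label{lem:solve}
Let $t,N,M\geq 1$. Solvability of a system of $t$ linear constraints in $N$
variables, with coefficients at most $M$, is decidable in deterministic time
$(NM+1)^{O(t)}$.
\end{lem}

\begin{proof}
Let the constraints be $f_i\circledast_i\delta_i+g_i$ for $1\leq i\leq t$. Let
$d_i$ be the modulus in $\circledast_i$, or $1$ if there is none, and put
$C=NM$. For $u\in\Ninf^N$, define
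\[
F(u)\ :=\ \big(f_1(u),g_1(u),\ldots,f_t(u),g_t(u)\big).
\]

\emph{Digits.}
Every $u\in\Ninf^N$ is reached from $0$ by finitely many steps
$u\mapsto 2u+b$ with $b\in\{0,1,\infty\}^N$: read the finite entries in binary,
padded to a common length, and insert the infinite entries in the last step.
Since $F(2u+b)=2F(u)+F(b)$, the image of $F$ is exactly the set of vectors
reached from $0$ by steps
\[
s\ \mapsto\ 2s+e,\qquad\text{where } e\in E:=F\big(\{0,1,\infty\}^N\big).
\]
The entries of vectors in $E$ lie in $\{0,\ldots,C,\infty\}$, so
$|E|\leq(C+2)^{2t}$. If $v_j$ is the image under $F$ of the $j$-th unit vector,
then
\[
E\ =\ \{0,v_1,\infty\cdot v_1\}+\cdots+\{0,v_N,\infty\cdot v_N\}.
\]
We compute $E$ by adding these sets one at a time. Every partial sum is a
subset of $E$.

\emph{Profiles.}
The \emph{profile} of a vector $s=(l_1,r_1,\ldots,l_t,r_t)$ records, for each
$i$, which of $l_i,r_i$ are infinite. If neither is, it also records the
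residue of $w_i:=l_i-r_i$ modulo $d_i$, and which of the cases
\[
w_i<-C,\qquad w_i=-C,\quad\ldots,\quad w_i=C,\qquad w_i>C
\]
holds. There are at most $K:=(3+(2C+3)M)^t$ profiles, and they have two
properties.
\begin{itemize}
\item[(a)]
\emph{The profile of $s$ determines whether $l_i\circledast_i\delta_i+r_i$.}
This is clear if $l_i$ or $r_i$ is infinite. Otherwise the condition compares
$w_i$ with $\delta_i$, and $0\leq\delta_i\leq C$.
\item[(b)]
\emph{For each $e\in E$, the profile of $s$ determines that of $2s+e$.}
An entry of $2s+e$ is infinite exactly when the entry of $s$ or of $e$ is. If
the $i$-th pairs of $s$ and $e$ are finite, then $w_i$ becomes $2w_i+c$, where
$c$ depends only on $e$ and $|c|\leq C$. So the new residue is determined. If
$|w_i|\leq C$, the new value is known exactly. If $w_i>C$, then $2w_i+c>C$, and
symmetrically for $w_i<-C$.
\end{itemize}

\emph{Search.}
Start with $S=\{0\}$. While there are $s\in S$ and $e\in E$ such that no member
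of $S$ has the profile of $2s+e$, add $2s+e$ to $S$. The final $S$ lies in the
image of $F$. By (b) and induction on the number of steps, every vector in the
image has the profile of a member of $S$. So by (a), the system is solvable if
and only if some member of $S$ satisfies $l_i\circledast_i\delta_i+r_i$ for
all~$i$.

Fewer than $K$ vectors are added, so all finite entries stay below $2^KC$ and
have $O(K+\log C)$ bits. The running time is therefore polynomial in $K$, $N$
and $(C+2)^{2t}$.
\end{proof}

\section{The guarded fragment with local Presburger quantifiers}
\label{sec:gptwo}

Formulas use the variables $x$ and $y$, equality, and unary and binary
predicates. Structures are non-empty and may be infinite.

\para{Local Presburger (LP) quantifiers.}
At an element $x$, the \emph{counting term} $\#_y[\theta]$ denotes the number
of $y$ satisfying $\theta$, or $\infty$ if there are infinitely many. It is
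\emph{guarded} if $\theta$ has the form $r\wedge\psi$, where the guard $r$ is
$R(x,y)$, $R(y,x)$ or $x=y$. An \emph{LP quantifier} is a linear constraint on
guarded counting terms,
\[
\sum_j\kappa_j\cdot\#_y[\theta_j]\quad\circledast\quad
\delta+\sum_j\lambda_j\cdot\#_y[\theta'_j],
\]
evaluated in $\fNinf$. Its free variable is $x$.

\para{The class $\gptwo$.}
The formulas of $\gptwo$ are built from atoms by Boolean connectives, LP
quantifiers, and the formation of sentences $\exists y\,\theta$, where $x$ is
not free in $\theta$. The last two rules may also be used with $x$ and $y$
exchanged. We identify the sentence $\exists y\,\theta$ with the constraint
$\#_y[\theta]\geq 1$.

This covers the syntax of~\cite{LT24}, where guarded first-order quantifiers
are primitive. Indeed, $\exists y\,(r\wedge\psi)$ is the LP quantifier
$\#_y[r\wedge\psi]\geq 1$ if $r$ contains both variables, and is one of our
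sentences if $r$ contains only $y$. Two quantifiers under one guard are applied
in turn, and $\forall$ is dual to $\exists$.

The next lemma is Scott's renaming~\cite{Sco62}. It introduces nullary
predicates as names for sentences.

\begin{lem}
\label{lem:normal}
A $\gptwo$ formula can be converted in polynomial time into an equisatisfiable
formula
\begin{equation}
\label{eq:normal}
\Psi\ :=\ \gamma(x,y)\ \wedge\ \bigwedge_{i=1}^{\ell}\forall x\,
(q_i\leftrightarrow\cP_i),
\end{equation}
where $\gamma$ and all counted formulas are quantifier-free, and for each $i$
either
\begin{itemize}
\item $\cP_i$ is an LP quantifier with free variable $x$, and $q_i$ is a unary
atom in~$x$; or
\item $\cP_i$ is a sentence $\exists y\,\theta$, and $q_i$ is a nullary atom.
\end{itemize}
\end{lem}

\begin{proof}
Take an innermost quantified subformula and replace it by an atom with a fresh
predicate and the same free variables. Conjoin the equivalence that defines
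this predicate, with $x$ and $y$ exchanged if the subformula binds $x$.
Satisfiability is unchanged, because every structure has exactly one expansion
satisfying the equivalence, and there the atom and the subformula agree. Repeat
until the input has become a quantifier-free formula $\gamma$.
\end{proof}

\section{The satisfiability of $\gptwo$}
\label{sec:main}

Fix a formula $\Psi$ of the form~\eqref{eq:normal}. All structures in this
section interpret just the predicates of $\Psi$.

\subsection{Terminology}

The \emph{type} of a pair $(a,b)$ in a structure is the set of atoms and
negated atoms, equalities included, that are true for $x=a$ and $y=b$. We allow
$a=b$. A \emph{type} is any set arising in this way, so the types can be listed
by inspecting the structures with one or two elements. A type $\tau$ decides
every quantifier-free formula $\theta$, and we write $\tau\models\theta$ if it
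makes $\theta$ true.

The \emph{reverse} $\overline{\tau}$ is $\tau$ with $x$ and $y$ exchanged. The
\emph{restriction} $\tau|_x$ consists of the members of $\tau$ in which $y$
does not occur, including the nullary ones. A type is \emph{diagonal} if it
contains $x=y$, and \emph{proper} otherwise. A diagonal type is determined by
its restriction.

\subsection{The characterisation of satisfiability}

The following system describes an element that sees a pair of type $\tau$, and
only pairs with types in $T$. The variable $z_\sigma$ is the number of pairs of
type $\sigma$ that it sees.

\begin{defi}
\label{def:system}
Let $T$ be a set of types and $\tau\in T$. The system $\cZ^T_\tau$ has a
variable $z_\sigma$ for each $\sigma\in T$ with $\sigma|_x=\tau|_x$. With sums
ranging over these $\sigma$, its constraints are:
\begin{itemize}
\item[(Z1)] $z_\tau\geq 1$;
\item[(Z2)] $\sum_{\sigma\text{ diagonal}}z_\sigma=1$;
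\item[(Z3)] for each $1\leq i\leq\ell$, the constraint obtained from $\cP_i$ by
replacing every term $\#_y[\theta]$ with $\sum_{\sigma\models\theta}z_\sigma$,
negated if $\tau\models\neg q_i$.
\end{itemize}
The set $T$ is \emph{good} if, for every $\tau\in T$, we have
$\overline{\tau}\in T$ and $\cZ^T_\tau$ is solvable.
\end{defi}

\begin{thm}
\label{thm:good}
$\Psi$ is satisfiable if and only if some good set contains a type $\tau_0$
with $\tau_0\models\gamma$.
\end{thm}

\begin{proof}
\textbf{(only if)}
Let $T$ be the set of types of all pairs in a model of $\Psi$. It is closed
under reversal and contains a type satisfying $\gamma$. If $\tau$ is the type
of $(a,b)$, let $z_\sigma\in\Ninf$ be the number of $c$ such that $(a,c)$ has
type $\sigma$. Then (Z1) holds because of $c=b$, and (Z2) holds because only
$c=a$ gives a diagonal type. Finally, (Z3) says that
$q_i\leftrightarrow\cP_i$ holds at $a$. So $T$ is good.

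\textbf{(if)}
Let $T$ be good and contain $\tau_0$. For each $\tau\in T$, fix a solution
$z^\tau$ of $\cZ^T_\tau$, and put $z^\tau_\sigma=0$ for every type $\sigma$
that has no variable in this system.

We grow a tree in which each node $a$ has a label $\tau_a\in T$. The root has
label $\tau_0$. For every proper type $\sigma$, a node $a$ receives
$z^{\tau_a}_\sigma$ children labelled $\overline{\sigma}$. The one exception is
that a node other than the root receives one child fewer for $\sigma=\tau_a$,
which (Z1) permits. Here $\infty$ means countably many, and $\infty-1=\infty$.

The nodes form a structure $\cA$ as follows. All labels agree on the nullary
atoms, since a child's label agrees with its parent's, and $\cA$ gives them
these values. The atoms about a single node $a$ are given by $\tau_a|_x$. If
$b$ is a child of $a$ labelled $\overline{\sigma}$, the atoms $R(a,b)$ and
$R(b,a)$ are given by $\sigma$. No other atoms hold. Since
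$\sigma|_x=\tau_a|_x$ and $\overline{\sigma}=\tau_b$, the pair $(a,b)$ has type
$\sigma$ and the pair $(b,a)$ has type $\tau_b$.

Let $B(a)$ consist of $a$, its children, and its parent if it has one. For
every type $\sigma$,
\begin{equation}
\label{eq:count}
\big|\{c\in B(a) : (a,c)\text{ has type }\sigma\}\big|\ =\ z^{\tau_a}_\sigma.
\end{equation}
For proper $\sigma$ this holds by construction, with the parent replacing the
omitted child. For diagonal $\sigma$ it follows from (Z2), because the type of
$(a,a)$ is the only diagonal type with restriction $\tau_a|_x$.

By \eqref{eq:count} and (Z3), $q_i$ holds at $a$ if and only if $\cP_i$ holds
at $a$ when $y$ ranges over $B(a)$ only. We check that this limit on $y$ makes
no difference.
\begin{itemize}
\item
If $\cP_i$ is an LP quantifier, no element outside $B(a)$ satisfies a guard, so
the counts are unchanged.
\item
If $\cP_i$ is a sentence $\exists y\,\theta$, then $q_i$ is nullary. If $q_i$
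is true, every $B(a)$ contains a witness for $\theta$. If it is false, no
$B(a)$ does, and the sets $B(a)$ cover $\cA$.
\end{itemize}
Thus $\cA$ satisfies all the equivalences in~\eqref{eq:normal}. By
\eqref{eq:count} and (Z1) at the root, some pair has type $\tau_0$, and this
pair satisfies $\gamma$.
\end{proof}

\subsection{The algorithm}

\begin{algo}
\label{alg:main}
On input a $\gptwo$ formula:
\begin{enumerate}
\item Compute its normal form $\Psi$, and let $T$ be the set of all types.
\item While some $\tau\in T$ has $\overline{\tau}\notin T$ or an unsolvable
system $\cZ^T_\tau$, delete one such $\tau$.
\item Accept if and only if some type in $T$ satisfies $\gamma$.
\end{enumerate}
\end{algo}

The final $T$ is good. It also contains every good set $G$. Indeed, while
$G\subseteq T$, no $\tau\in G$ can be deleted: we have $\overline{\tau}\in G$,
and a solution of $\cZ^G_\tau$ padded with zeros solves $\cZ^T_\tau$. So the
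algorithm is correct by Lemma~\ref{lem:normal} and Theorem~\ref{thm:good}.

\subsection{The complexity analysis}

Let the input have length $n$. Then $\Psi$ has $O(n)$ predicates and
$\ell\leq n$. Each predicate gives at most four atoms, so there are $2^{O(n)}$
types. There is at most one deletion per type, and finding it takes at most one
solvability test per type. Each system has $\ell+2$ constraints and $2^{O(n)}$
variables. After like terms are collected, its coefficients are at most
$n2^n$. By Lemma~\ref{lem:solve}, each test takes time $2^{O(n^2)}$, and hence
so does the whole algorithm. This completes the proof of
Theorem~\ref{thm:main}.\qed

\begin{rem}
Lu and Tan also obtain the $\EXP$ upper bound for arithmetic over $\fN$, where
counts must be finite. This follows from Theorem~\ref{thm:main}, because the
sentence $\neg\exists x\,(h=1+h)$ says that the guarded counting term $h$ is
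finite everywhere. Conjoin this sentence for each guarded counting term of the
input. To demand finite degree, do so for the terms that count all
$R$-successors and all $R$-predecessors, for each binary predicate~$R$.
\end{rem}

\subsection{Comparison with the earlier proofs}

Lu and Tan~\cite{LT24} put LP quantifiers into a basic form, build a graph of
compatible unary and binary types, and delete bad vertices and bad edges under
separate rules. Their model construction treats isolated vertices as a separate
case. To test their systems, they combine the theorems of Eisenbrand and
Shmonin and of Papadimitriou, and quote as folklore the extension of the
combined bound to $\fNinf$. Here Definition~\ref{def:system} replaces the graph
and both rules, and Lemma~\ref{lem:solve} replaces the three arithmetic
results. Their route does give more information about a single test, namely a
certificate of polynomial size, but the theorem does not require it.

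Bednarczyk and Fiuk~\cite{BF22} introduce Presburger B\"uchi automata on
finitely branching trees, determine the complexity of their non-emptiness
problem, and encode $\gptwo$ into them. The resulting procedure runs in
alternating polynomial space. It needs the integer programming bounds to keep
the number of child types polynomial; see~\cite[Section~4.5]{LT24}. Our
algorithm never writes down the neighbourhood of an element, so it has no use
for such a bound.

\section{Concluding remarks}
\label{sec:conclusion}

The $\EXP$ upper bound for $\gptwo$ follows from type elimination and the
observation that $w>C$ and $|c|\leq C$ imply $2w+c>C$. The models we build are
in general infinite, so the proof does not address finite satisfiability.
Benedikt, Lu and Tan~\cite{BLT26} showed that this problem is also
$\EXP$-complete, using small-solution bounds. We leave open whether these
bounds can be avoided there as well.

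\end{document}
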